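# HOW MANY KEYPOINTS DO IDENTICAL OBJECTS NEED? EXACT COUNTS FOR EQUIVARIANT AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant keypoint autoencoders come with guarantees that their latent variables are object positions, provided that no two objects look alike. In this work we determine how many keypoints such an autoencoder needs to reconstruct $n$ identical objects. For balls on a table the answer is exactly $3n-2D(n)$, where $D(n)$ is the smallest digit sum of $n$ in a prime base. For cars in single file on a large roundabout, in arrangements without rotational symmetry, it is exactly $3n-2n/P(n)-2$, where $P(n)$ is the largest prime factor of $n$. A non-equivariant encoder needs at most $n+2$ keypoints for the same cars, so equivariance can nearly triple the latent size. The lower bounds hold for every decoder with a finite receptive field. They are attained by a single linear convolution in which some keypoints erase what others draw, and for $n\ge3$ we prove that every autoencoder of minimal size uses cancellation.

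## 1 INTRODUCTION

A learned representation is easiest to trust when each latent variable describes something in the scene. One way to obtain such variables is to build the symmetries of the scene into the network. Anonymous (n.d.) warps each video frame so that motion becomes translation, reduces it to a list of keypoints, and reconstructs it with a CNN. The resulting theorem says that the keypoints are the object positions, up to order and small shifts.

That theorem assumes that no two objects are identical. Yet the scenes it is applied to are a pool table, a roundabout and a conveyor belt, where identical objects are common. In this paper we ask whether the architecture can reconstruct such scenes if it is given more keypoints, and how many it needs.

The difficulty comes from the decoder. It is known that identical objects in the plane cannot be numbered continuously, so a keypoint must sometimes travel from one object to another. In this architecture a keypoint carries only its position, and the decoder sees only a small neighbourhood. A lone keypoint in transit therefore looks the same as a lone keypoint on an object. We show that the cheapest solution sends a second keypoint along to cancel it.

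Our contributions are:

1. The exact number of keypoints needed for $n$ identical objects, for every $n$, in each of the three scenes.
2. A separation between equivariant and non-equivariant encoders on the roundabout, by a factor approaching 3.
3. A proof that keypoints far from all objects are unavoidable on the table and the roundabout, and that minimal autoencoders must cancel some of them.

Table 1 compares the settings.

| Work | Identical objects | Local decoder | Warps | Exact latent size |
|---|---|---|---|---|
| This work | ✓ | ✓ | ✓ | ✓ |
| Anonymous (n.d.) | ✗ | ✓ | ✓ | ✗ |
| Zhang et al. (2020); Hayes et al. (2023) | ✓ | ✗ | ✗ | ✗ |

Table 1: This work and the closest work on representation learning.

## 2 RELATED WORK

Jakab et al. (2018) learn landmarks through a keypoint bottleneck, and Henriques & Vedaldi (2017) obtain equivariance by warping. Anonymous (n.d.) combines the two. Longa & Henriques (2024) give finer bounds on the position error for translations, again assuming distinct objects. We keep the bottleneck and the finite receptive field, and study the case that both guarantees exclude.

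Zhang et al. (2020) and Hayes et al. (2023) show that listing the elements of a set forces discontinuities, which is called the responsibility problem. Dym et al. (2024) prove related obstructions to canonicalisation and avoid them by weighted averaging. These results rule out one keypoint per object. They do not say whether more keypoints help, and our bottleneck has no weights to average with.

The difficulty of numbering $n$ points in the plane is measured by a Schwarz genus, studied by Smale (1987) and bounded below by Vassiliev (1988). Baris (2026) and Callegaro & Salvetti (2026) recently proved that this bound is sharp. We use their theorem, and we apply their method of working one prime at a time to the roundabout. We also borrow the equalisation of scores from convex equipartitions (Karasev et al., 2014; Blagojević & Ziegler, 2014), annihilating particles from McDuff (1975), and induction with the nerve theorem from Björner et al. (1994). The numbering obstruction accounts for only half of the extra keypoints. The new ingredients are the lower bound for nonlinear local decoders, the matching construction by cancellation, and the analysis of the roundabout.

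## 3 METHOD

We describe the scenes (sec. 3.1), the class of autoencoders (sec. 3.2), and the decoder that turns out to be optimal (sec. 3.3).

### 3.1 SCENES AND WARPS

A warp $f_w$ maps an open subset $\Omega$ of the image plane $\mathbb R^2=\mathbb C$ homeomorphically onto a flat plane or cylinder $M$ (table 2). Translation by $v\in M$ corresponds to an affine map $T_v$ of the image plane.

| Scene | $\Omega$ | $f_w(x)$ | $M$ |
|---|---|---|---|
| Table | $\mathbb R^2$ | $x$ | $\mathbb R^2$ |
| Roundabout | $\mathbb C\setminus\{0\}$ | $\frac{L}{2\pi}(\log\lvert x\rvert,\arg x)$ | $\mathbb R\times(\mathbb R/L\mathbb Z)$ |
| Belt | $(0,\infty)^2$ | $(\log x_1,\log x_2)$ | $\mathbb R^2$ |

Table 2: The translation, rotation and scale warps.

All objects have the same continuous appearance $O:M\to[0,1]$. It equals 1 exactly at the origin and vanishes at distance $\rho$ or more. A *frame* is a set $C\subset M$ of $n$ positions that are more than $2\rho$ apart. With the background removed, its warped image is
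$$w_C(u)=\sum_{c\in C}O(u-c).$$
The set $C$ is where $w_C=1$, so we identify frames with images. We consider three families of frames, each closed under translations of $M$.

- The **table** consists of all frames.
- The **roundabout** consists of the frames that lie on a circle about the centre, of any radius, and have no rotational symmetry.
- The **belt** consists of the frames that lie on a ray from the vanishing point, that is, on a line of slope 1 in $M$.

### 3.2 FROM FRAMES TO KEYPOINTS AND BACK

The encoder maps $C$ to keypoints $z_1(C),\dots,z_m(C)$ in the image plane. Its receptive field may cover the whole frame. We write $y_j=f_w(z_j)$, and regard a keypoint outside $\Omega$ as infinitely far from every point of $M$. This covers a soft argmax taken in either warped or Cartesian coordinates.

As in the theorem of Anonymous (n.d.), each keypoint is rendered as a delta function in its own channel. A decoder with receptive field radius $r$ then sees, at pixel $u$, only the *view*
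$$V(C,u)=\{(j,\,y_j-u):|y_j-u|\le r\}.$$
We allow any function of $u$ and this view. This includes all CNNs with that receptive field, with or without positional encodings.

### 3.3 DRAWING AND ERASING

Our constructions use $m=n+2k$ keypoints and the decoder
$$\hat w_C(u)=\sum_{j=1}^{n+k}O(u-y_j)-\sum_{j=n+k+1}^{n+2k}O(u-y_j).\tag{1}$$
This is one linear convolution. The first $n+k$ keypoints each draw an object and the last $k$ each erase one. A drawing keypoint can cross the background unseen if an erasing keypoint travels with it.

## 4 THEORETICAL RESULTS

Throughout, $n\ge2$, $r\ge\rho$, and the roundabout has warped circumference $L>24nr$. Let $D(n)$ be the minimum over primes $p$ of the sum of the base-$p$ digits of $n$, and let $P(n)$ be the largest prime factor of $n$. Put
$$t=\begin{cases}D(n)&\text{for the table,}\\ n/P(n)+1&\text{for the roundabout,}\\ n&\text{for the belt.}\end{cases}$$

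**Theorem 1 (Number of keypoints).** *Consider autoencoders with $m$ keypoints for one of the three scenes, subject to the following assumptions.*

- (A1) *The encoder is continuous.*
- (A2) *The encoder is equivariant: $z_j(C+v)=T_vz_j(C)$.*
- (A3) *The decoder is local: $\hat w_C(u)=\phi(u,V(C,u))$ for some function $\phi$.*
- (A4) *The error satisfies $|\hat w_C(u)-w_C(u)|<1/2$ for all $C$ and $u$.*

*The least $m$ for which such an autoencoder exists is $3n-2t$. With this many keypoints, the decoder (1) with $k=n-t$ can achieve zero error.*

The constant in (A4) is the best possible, because a uniform grey image has error $1/2$. Removing one keypoint thus takes the best worst-case error from zero to that of ignoring the input.

We sketch the proof here and give it in full in Appendix A. A keypoint that can draw an object alone needs a companion whenever it is on the background. Using this, we give each object a continuous score such that objects served by at most two keypoints have distinct scores. A topological argument finds a frame with at most $t$ distinct scores, so $m\ge t+3(n-t)$. For the construction, we show that the keypoint arrangements that cancel to a given frame form a $(k-1)$-connected space. This allows an arrangement to be chosen continuously once $k=n-t$.

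The next two results are proved in Appendix B.

**Theorem 2 (Cost of equivariance).** *If (A2) is dropped, $n+2$ keypoints and the decoder (1) reconstruct the roundabout exactly, even with its symmetric frames included.*

**Theorem 3 (Failure of identifiability).** *Assume (A1)–(A4) on the table, or on the roundabout with $n\ge3$.*

1. *Whatever $m$ is, some frame has at least $n-t$ keypoints that are more than $3r$ from every object.*
2. *If $m<3n-t$, and in particular if $m$ is minimal, some keypoint is cancelled. In one frame it is the only keypoint in the view at an object. In another it is more than $2r$ from every object and has a second keypoint within $2r$.*

## 5 EXAMPLES

We now illustrate the results for each transformation. Table 3 lists some values.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|
| Table | 4 | 7 | 10 | 13 | 14 | 19 | 22 | 25 | 26 | 39 |
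| Roundabout | 2 | 5 | 6 | 11 | 12 | 17 | 14 | 19 | 24 | 37 |
| Belt | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 15 |

Table 3: The least number of keypoints for $n$ identical objects.

### 5.1 TRANSLATION

**Two balls.** Let $\theta=\arg(c_1-c_2)$, and let $\chi(\theta)$ be $2\cos\theta$ clipped to $[-1,1]$. An optimal encoder is
$$z_j=\frac{c_1+c_2}{2}+\chi\Big(\theta-\frac{2\pi j}{3}\Big)\frac{c_1-c_2}{2}\quad(j=1,2,3),\qquad z_4=z_1+z_2+z_3-c_1-c_2.$$
Exchanging the balls leaves it unchanged. Among three equally spaced angles, one has cosine at least $1/2$ and another at most $-1/2$. Hence two of $z_1,z_2,z_3$ lie on the two balls, and the eraser $z_4$ lies on the third.

**Role of the receptive field.** Let $\bar c$ be the centroid. The $n$ keypoints $\bar c$ and $\bar c+\sum_i(c_i-\bar c)^j$, for $2\le j\le n$, are continuous and equivariant, and they determine $C$ by Newton's identities. A global decoder therefore needs no extra keypoints.

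### 5.2 ROTATION

**Counts.** Seven cars need 17 keypoints with equivariance and at most 9 without it. Eight cars need only 14, so the count is not monotone.

**Role of the centre.** In a symmetric frame, (A2) puts every keypoint at the centre, where no pixel sees it. This is why those frames are excluded. For $n\ge5$, every keypoint also visits the centre in some non-symmetric frame (Appendix B). A latent angle that is always defined therefore cannot be both continuous and equivariant.

### 5.3 SCALE

Objects on a belt can be sorted along it, so they need no extra keypoints. If they move freely in the quadrant, the proof for the table applies unchanged and gives $3n-2D(n)$.

## 6 CONCLUSION

We determined the number of keypoints that an equivariant autoencoder with a local decoder needs for identical objects. At this size the positions can be recovered exactly as a signed sum of keypoints, although on the table and the roundabout individual keypoints generally fail to be object positions. The results concern worst-case error and the existence of continuous encoders. They do not exclude a small average error with fewer keypoints, or show that training finds these encoders. Roundabouts with several lanes and scenes with several repeated appearances remain open.

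## A PROOF OF THE KEYPOINT COUNT

### A.1 TOPOLOGICAL TOOLS

Let $G$ be a finite group. A $G$-map is a continuous equivariant map, and $(-1)$-connected means nonempty. The join $E_kG$ of $k+1$ copies of $G$ is a free $G$-complex that is $k$-dimensional and $(k-1)$-connected. Let $F_n$ be the space of ordered $n$-tuples of distinct points in $\mathbb R^2$, with its action of the symmetric group $\Sigma_n$. We use six known results.

- **(T1)** A free $G$-complex of dimension at most $k$ has a $G$-map to every $(k-1)$-connected $G$-space (Matoušek, 2003, §6.2).
- **(T2)** If $G$ is nontrivial, a $k$-connected $G$-space has no $G$-map to a free $G$-complex of dimension at most $k$ (Dold, 1983).
- **(T3)** Let a finite simplicial complex be covered by subcomplexes such that every nonempty intersection of $l\ge1$ of them is $(k-l)$-connected. If the nerve is $(k-1)$-connected, so is the complex (Björner, 1995, Thm. 10.6).
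- **(T4)** Let $q>1$ be a power of a prime $p$, and let $W_q\subset\mathbb R^q$ consist of the vectors with sum zero. Then $H^{q-1}(F_q/\Sigma_q;\mathbb Z^{\rm sgn})\cong\mathbb Z/p$, generated by the Euler class of $F_q\times_{\Sigma_q}W_q$ (Blagojević & Ziegler, 2014, §4; also Baris, 2026, Prop. 5.1). In particular this class is nonzero modulo $p$.
- **(T5)** There is a $\Sigma_n$-map $F_n\to E_{n-D(n)}\Sigma_n$ (Baris, 2026, Thm. A; Callegaro & Salvetti, 2026, Thm. 1.1).
- **(T6)** Let $k\ge2$, and let $X$ be a finite free $G$-complex of dimension at most $2k-1$. If for each prime $p$ there is a map $X\to E_kG$ equivariant for a Sylow $p$-subgroup, then there is a $G$-map $X\to E_kG$ (Baris, 2026, Thm. B, extending arguments of Özaydin and Crabb).

The cyclic group $\mathbb Z_n$ acts on $\mathbb R^n$ by shifting indices. For a prime $p\mid n$, let $U_p$ consist of the vectors that sum to zero on each orbit of the shift by $n/p$. It has dimension $n-n/p$, and its orthogonal complement consists of the vectors fixed by that shift. Let $S_p$ be the unit sphere of $U_p$ in the maximum norm. The Sylow $p$-subgroup of $\mathbb Z_n$ acts freely on $S_p$, because each of its nontrivial subgroups contains the shift by $n/p$.

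For $g\in\mathbb R^n$, let $\pi(g)$ be the ordered partition of the indices into level sets of $g$, listed by increasing value. Let $\Pi$ be a shift-invariant set of ordered partitions, each with at least two blocks. Let $K(\Pi)$ be the simplicial complex of chains in $\Pi$, ordered by merging consecutive blocks. The members of a chain have different numbers of blocks, so a subgroup that acts freely on $\Pi$ acts freely on $K(\Pi)$.

**Lemma 1.** *There is a $\mathbb Z_n$-map $\{g:\pi(g)\in\Pi\}\to K(\Pi)$.*

*Proof.* We average over scales, as in Baris (2026, App. A). For $\varepsilon>0$, sort the entries of $g$ and cut at every jump larger than $\varepsilon$. Give $(B_1,\dots,B_l)\in\Pi$ a weight equal to the length of the set of $\varepsilon$ that produce it. This weight is the positive part of
$$\min_b\Big(\min_{B_{b+1}}g-\max_{B_b}g\Big)-\big(\text{largest jump within a sorted block}\big),$$
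where the last term is 0 if all blocks are singletons. It is therefore continuous in $g$. The partitions of positive weight form a chain containing $\pi(g)$. Normalising the weights gives the map. ∎

### A.2 LOWER BOUND

Assume (A1)–(A4). By (A2), $V(C,u)=V(C-u,0)$. Applying (A3) and (A4) to the frame $C-u$ gives
$$|\phi(0,V(C,u))-w_C(u)|<1/2.$$
Hence a view that occurs at an object position never occurs at a pixel more than $r$ from all objects. The empty view occurs at distant pixels, so every object has a keypoint within $r$.

Call a frame *sparse* if its objects are more than $12r$ apart. Call an index $j$ *visible* if, in some sparse frame, the view at some object is a singleton $\{(j,v)\}$.

**Lemma 2.** *If $j$ is visible and, in some frame, $y_j\in M$ is more than $2r$ from all objects, then another keypoint lies within $2r$ of $y_j$.*

*Proof.* The pixel $u=y_j-v$ is more than $r$ from all objects. Its view contains $(j,v)$ but cannot equal $\{(j,v)\}$. So another keypoint is within $r$ of $u$. ∎

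Renumber the keypoints so that the visible indices are the largest. Let $\beta$ equal 1 on $[0,3r]$, equal 0 on $[4r,\infty]$, and be linear in between. Define the *score* of an object $c\in C$ by
$$s(C,c)=\max_{1\le j\le m}\ j\,\beta(|y_j-c|).$$
It is invariant under translations. It is also continuous, even where a keypoint leaves $\Omega$, because the preimage under $f_w$ of a closed ball is a compact subset of $\Omega$.

The *territory* of an object is the closed ball of radius $6r$ around it. Its *ring* is the set of points at distance strictly between $3r$ and $4r$. In a sparse frame the territories are disjoint.

**Lemma 3.** *In a sparse frame, suppose that an object has no keypoint in its ring, or has at most two keypoints in its territory. Then its score is the index of a keypoint in its territory. Consequently, all such objects have distinct scores.*

*Proof.* Let $y_j$ be within $r$ of the object. If the ring is empty, every value of $\beta$ in the score is 0 or 1, and the value for $j$ is 1. The claim follows.

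Otherwise the ring contains some $y_l$, and $y_j,y_l$ are the only keypoints in the territory. The view at the object contains only $j$, so $j$ is visible. The point $y_l$ is more than $2r$ from every object, from $y_j$, and from every keypoint outside the territory. By Lemma 2, $l$ is not visible. Thus $l<j$ and the score is $j$. ∎

**Lemma 4.** *In some sparse frame the score takes at most $t$ distinct values.*

*Proof.* There is nothing to prove when $t=n$. This covers the belt and the roundabout with $n=2$.

*Table.* Write $n=q_1+\dots+q_t$ as a sum of powers of one prime $p$. Given an element of $\prod_bF_{q_b}$, send its $b$-th configuration into the strip $(b,b+1)\times\mathbb R$ by a fixed homeomorphism from the plane to that strip. Then dilate the union so that its minimum distance is $13r$. This produces a sparse frame.

Subtract from each score the mean score of its block. The result is a map $\prod_bF_{q_b}\to\prod_bW_{q_b}$ that is equivariant for $\prod_b\Sigma_{q_b}$. Equivalently, it is a section of the product of the bundles in (T4). The Euler class of this product modulo $p$ is the cross product of the Euler classes of the factors, where blocks of size one contribute 1. It is nonzero by (T4) and the Künneth formula. So the section has a zero, and there the score is constant on each of the $t$ blocks.

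*Roundabout.* Let $n\ge3$, $p=P(n)$ and $a=n/p$. For $\xi\in S_p$, put $\eta_i=\xi_i+3$ if $a\mid i$, and $\eta_i=\xi_i$ otherwise. Place the cars at
$$c_i(\xi)=\Big(0,\ \frac Ln\Big(i+\frac{\eta_i}{10}\Big)\Big),\qquad i\in\mathbb Z_n.\tag{2}$$
Since $-1\le\eta_i\le4$, consecutive cars are at least $L/(2n)>12r$ apart.

These frames have no symmetry. A symmetry would make the gaps invariant under a shift $h\ne0$. Then $\eta_{i+h}-\eta_i$ would be constant in $i$ with sum zero, so $\eta$ would be invariant too. We have $\eta_i\ge2$ exactly when $a\mid i$, which forces $a\mid h$. Since $p$ is prime, $\xi$ would be fixed by the shift by $a$, which is impossible on $S_p$.

Shifting $\xi$ by $a$ rotates the frame by $1/p$ of a turn and shifts the car indices by $a$. The scores therefore define a $\mathbb Z_p$-map $S_p\to\mathbb R^n$.

Suppose they always take at least $a+2$ values. Let $\Pi$ consist of the ordered partitions with at least $a+2$ blocks. A partition fixed by $\mathbb Z_p$ has at most $a$ blocks, so $K(\Pi)$ is a free $\mathbb Z_p$-complex. Its dimension is $n-a-2$. Lemma 1 gives a $\mathbb Z_p$-map to it from the $(n-a-2)$-connected sphere $S_p$, contradicting (T2). So some frame has at most $a+1=t$ scores. ∎

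In the frame of Lemma 4, every territory contains a keypoint. By Lemma 3, at most $t$ territories contain fewer than three. Therefore
$$m\ge t+3(n-t)=3n-2t.$$

### A.3 UPPER BOUND

Let $\Delta$ be the simplex with vertices $e_1,\dots,e_n$. Let $\mu$ be a finite integer combination of point masses on $\Delta$, whose positive and negative parts have masses $N_+$ and $N_-$. For $k\ge0$ define
$$Y(\mu,k)=\Big\{(x^+,x^-)\in\Delta^{N_++k}\times\Delta^{N_-+k}:\ \sum_j\delta_{x^+_j}-\sum_j\delta_{x^-_j}=\mu\Big\}.$$
This is a finite union of convex polytopes, one for each way of assigning points to the masses of $\mu$ and pairing off the rest.

**Lemma 5.** *$Y(\mu,k)$ is $(k-1)$-connected.*

*Proof.* We use induction on the number $N_++N_-+2k$ of points. The space is nonempty, which settles $k=0$. If $\mu=0$, moving all points linearly to $e_1$ contracts it.

Otherwise, after exchanging signs if necessary, some point $e$ has mass $d=\mu(\{e\})\ge1$. The subpolyhedra $Y_j=\{x_j^+=e\}$ cover $Y(\mu,k)$, and we choose a triangulation in which they are subcomplexes. Intersect $l$ of them and delete the $l$ coordinates that are fixed at $e$. The result is
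$$\begin{cases}Y(\mu-l\delta_e,\ k)&\text{if } l\le d,\\ Y(\mu-l\delta_e,\ k-l+d)&\text{if } d<l\le d+k,\\ \varnothing&\text{if } l>d+k.\end{cases}$$
Indeed, for $l>d$ the measure $\mu-l\delta_e$ has positive mass $N_+-d$ and negative mass $N_-+l-d$, while there are still $N_-+k$ negative points.

By induction and $d\ge1$, the intersections in the first two cases are nonempty and $(k-l)$-connected. The nerve is the $(d+k-1)$-skeleton of a simplex, which is $(k-1)$-connected. Now apply (T3). ∎

A *numbered frame* is a frame with an ordering $c=(c_1,\dots,c_n)$ of its objects. On the table we allow every ordering and put $G=\Sigma_n$. On the roundabout we allow the anticlockwise orderings and put $G=\mathbb Z_n$. On the belt we use the order along the line and put $G=1$. In each case $G$ permutes the numberings of a frame freely and transitively.

**Lemma 6.** *Suppose there is a $G$-map $h$ from the numbered frames to a free $G$-complex of dimension at most $k$. Then some continuous encoder with $n+2k$ keypoints has zero error with the decoder (1). If $h$ is translation invariant, the encoder is equivariant.*

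*Proof.* Let $G$ act on $Y=Y(\sum_i\delta_{e_i},k)$ by permuting the vertices of $\Delta$. By Lemma 5 and (T1), we can compose $h$ with a $G$-map into $Y$. This assigns to each numbered frame $c$ a list of $n+2k$ points of $\Delta$.

Let $A_c:\Delta\to\mathbb R^2$ be the affine map with $A_c(e_i)=f_w^{-1}(c_i)$. Take as keypoints the images of the listed points under $A_c$. For $\sigma\in G$ we have $A_{\sigma c}\circ\sigma=A_c$. The keypoints are therefore independent of the numbering, and they depend continuously on the frame.

Pushing the equation that defines $Y$ forward by $A_c$ gives
$$\sum_{j\le n+k}\delta_{z_j}-\sum_{j>n+k}\delta_{z_j}=\sum_i\delta_{f_w^{-1}(c_i)}.$$
Integrate the function $z\mapsto O(u-f_w(z))$, extended by zero outside $\Omega$, against both sides. This gives $\hat w_C(u)=w_C(u)$.

Finally, $T_v$ is affine, so $A_{c+v}=T_v\circ A_c$. This gives (A2) when $h$ is translation invariant. ∎

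It remains to find a translation invariant $h$ with $k=n-t$. On the belt, take a constant map. On the table, subtract the centroid and apply (T5).

On the roundabout, $k=n-n/P(n)-1$. Send a numbered frame to its vector of consecutive gaps. This is a translation invariant $G$-map into the set $X\subset\mathbb R^n$ of vectors fixed by no nontrivial shift. For each prime $p\mid n$, projecting onto $U_p$ and normalising gives a $G$-map
$$X\to S_p,\qquad \dim S_p=n-n/p-1\le k.\tag{3}$$
If $n$ is a power of $p$, then $G$ acts freely on $S_p$ and we are done.

Otherwise $n\ge6$ and $P(n)\ge3$, so $k\ge2n/3-1\ge3$. Let $\Pi$ consist of the ordered partitions fixed by no nontrivial shift. Then $K(\Pi)$ is a finite free $G$-complex of dimension at most $n-2\le2k-1$, and Lemma 1 gives a $G$-map $X\to K(\Pi)$.

There is also a $G$-map $K(\Pi)\to X$. Send $(B_1,\dots,B_l)$ to the vector equal to $b$ on $B_b$, and extend linearly over simplices. The ordered level sets of the resulting vector form the finest partition of positive weight, so the vector lies in $X$.

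The Sylow $p$-subgroup acts freely on $S_p$. By (3) and (T1), there is thus a composite
$$K(\Pi)\to X\to S_p\to E_kG$$
equivariant for that subgroup. This holds for every $p\mid n$, so (T6) gives a $G$-map $K(\Pi)\to E_kG$. Composing it with the gap vector and the map $X\to K(\Pi)$ gives $h$.

In all three scenes, Lemma 6 now provides an exact autoencoder with $n+2(n-t)=3n-2t$ keypoints. This proves Theorem 1. ∎

## B ADDITIONAL PROOFS

**Proof of Theorem 2.** Write the angles of a numbered frame, symmetric or not, as $\theta_1<\dots<\theta_n<\theta_1+2\pi$. Put $h=\exp\big(\mathrm i(\theta_1+\dots+\theta_n)/n\big)$. Adding $2\pi$ to all angles leaves $h$ unchanged, so it is well defined and continuous. Starting the numbering at the next car multiplies $h$ by $e^{2\pi\mathrm i/n}$. Thus $h$ is a $\mathbb Z_n$-map to a circle with a free action. The proof of Lemma 6 does not use the absence of symmetry, and it applies with $k=1$. ∎

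**Proof of Theorem 3.** Consider the frame of Lemma 4. By Lemma 3, at most $t$ rings are empty. Each of the other rings contains a keypoint, which is more than $3r$ from every object. This proves part 1.

If no index were visible, every object in this frame would also have two keypoints within $r$. That would give $m\ge2n+(n-t)$. Under the hypothesis of part 2, some index $j$ is therefore visible. Choose a numbered sparse frame in which $j$ is alone in the view at $c_1$.

The numbered sparse frames form a path connected space. On the table, take a path in $F_n$ and dilate it where necessary. On the roundabout, a numbered frame is determined by $c_1$ and its gap vector. The allowed gap vectors form an open convex subset of a hyperplane, minus finitely many affine subspaces of codimension $n-n/p\ge2$.

Follow a path to the same frame, numbered so that another object comes first. Along it, $|y_j-c_1|$ varies continuously in $[0,\infty]$ from at most $r$ to more than $11r$. When it equals $3r$, the keypoint is more than $2r$ from every object, and Lemma 2 supplies its companion. ∎

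**Keypoints visit the centre.** Let $n\ge5$ and $p=P(n)$. Then $S_p$ has dimension at least 2, so it is simply connected. On the frames (2), shifting $\xi$ by $n/p$ multiplies $z_j$ by a primitive $p$-th root of unity, by (A2). If $z_j$ never vanished, $z_j/|z_j|$ would be a $\mathbb Z_p$-map from $S_p$ to a circle with a free action. This contradicts (T2). ∎
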